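\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathcal Z}
\newcommand{\T}{\mathcal T}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\epsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Complex powers of characteristic polynomials at the Pearcey transition of $\beta$-ensembles with a source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $\beta>0$ we consider the Gaussian $\beta$-ensemble with a source, and the Laguerre $\beta$-ensemble with a source and parameter $a\ge 1/2$, in the critical (Pearcey) and supercritical regimes. For sources obeying a Lindeberg-type condition with a power rate, we prove that averaged products of arbitrary complex powers of the characteristic polynomial at non-real points have universal limits. The normalisation is explicit, and the error bound is sharp for the classical critical sources. At real points, when the sum of the exponents is real, we obtain Fisher--Hartwig asymptotics in the whole range where the average converges absolutely.
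\end{abstract}

\section{Introduction}

\subsection{Brownian motion of eigenvalues}

Dyson \cite{Dy} showed that the eigenvalues of a Hermitian matrix with Brownian entries form a diffusion with logarithmic repulsion. The strength $\beta$ of the repulsion may be given any positive value. Started from $f\in\R^N$, the particles have at time $t$ a density proportional to
\begin{equation}\label{GE}
\prod_{k=1}^N e^{-\lambda_k^2/2t}\,|\Delta_N(\lambda)|^\beta\;{}_0\mathcal F_0^{(2/\beta)}(\lambda/t;f).
\end{equation}
Here $\Delta_N$ is the Vandermonde product, and ${}_p\mathcal F_q^{(2/\beta)}$ is the hypergeometric function built from Jack polynomials \cite[Ch.~13]{Fo}. Squared singular values lead in the same way to the density on $\R_+^N$ proportional to
\begin{equation}\label{LE}
\prod_{k=1}^N \lambda_k^{a-1}e^{-\lambda_k/t}\,|\Delta_N(\lambda)|^\beta\;{}_0\mathcal F_1^{(2/\beta)}\big(a+\tfrac\beta2(N-1);\lambda/t;f/t\big).
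\end{equation}
These are the Gaussian and Laguerre $\beta$-ensembles with source $f$. We assume $a\ge1/2$ throughout. This covers all real, complex and quaternion $p\times N$ matrices with $p\ge N$, for which $a=\beta(p-N+1)/2$.

\subsection{Powers of characteristic polynomials --- Fisher--Hartwig asymptotics}

The predictions of Keating and Snaith \cite{KS} for the Riemann zeta function rest on the asymptotics $\E|\det(1-U)|^{2k}\sim c_kN^{k^2}$ for Haar unitary $U$. It matters that $k$ need not be an integer, since exponents near zero govern the distribution of the logarithm. Formulas of this Fisher--Hartwig type are known in the bulk of the GUE \cite{Kr}, for determinants in classical ensembles without a source \cite{DHR}, and for the circular $\beta$-ensemble \cite{CMNN}.

With a source, the available exact formulas concern special exponents. There are dualities for the powers $1$ and $-\beta/2$ \cite{Des}, and for $\beta=2$ there are determinantal formulas for ratios \cite{FGS,ASW}.

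\subsection{Powers of characteristic polynomials --- phase transition}

A gap in the source of \eqref{GE} closes at a critical time, and a cusp forms in the density. For $\beta=2$ the cusp is described by the Pearcey kernel \cite{BH98,TW,BK,CP}, and its eigenvalue statistics are universal for $\beta=1,2$ \cite{EKS,CEKS}. In \eqref{LE} the corresponding event is the arrival of the spectrum at the origin \cite{KMW}.

Products of characteristic polynomials at the cusp were studied for $\beta=2$ in \cite{BH00}. Following work on finite rank sources \cite{DL}, Forrester and Liu \cite{FL} treated all $\beta>0$. Up to finitely many entries, their source takes two opposite values in \eqref{GE} and one value in \eqref{LE}. They found the limit of an averaged product of $n$ characteristic polynomials after the gap closes (subcritical regime), as it closes (critical regime), and before it closes (supercritical regime). Their proof uses the duality of \cite{Des}, in which $n$ becomes the dimension of an integral. It is therefore confined to positive integer powers.

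We extend the critical and supercritical parts of \cite[Theorems 2.1 and 3.1]{FL} as follows.
\begin{itemize}
\item Theorem \ref{main} allows arbitrary complex exponents at non-real points, and so includes all ratios. It holds for every source satisfying \eqref{adm}, and has an error bound of Berry--Esseen type.
\item Theorem \ref{FH} allows root and jump singularities on the real axis, when the sum of the exponents is real. Its integrability condition cannot be weakened.
\end{itemize}
For example, at the critical time for the basic sources of \cite{FL},
\begin{align*}
\E\prod_k\big|\sqrt{2/\beta}\,\lambda_k\big|^\gamma&\sim C_G\,N^{\frac{\gamma(\gamma-1)}{2\beta}+\frac\gamma4}\quad(\gamma>-1),\\
\E\prod_k(2\lambda_k/\beta)^\gamma&\sim C_L\,N^{\frac{\gamma(\gamma+a-1)}\beta}\quad(\gamma>-a)
\end{align*}
in the two ensembles, with positive constants (Corollary \ref{cor}). To our knowledge such asymptotics at the Pearcey transition were not known for non-integer $\gamma$, even for $\beta=2$. We do not treat the subcritical regime or $0<a<1/2$. For general exponents we construct the critical limit but give no closed form for it.

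In place of duality we differentiate the average with respect to the source. Integration by parts with Dunkl operators expands the derivative in the power sums of the reciprocal source. The first two power sums are cancelled exactly by a shift of space and a shift of time, and the second cancellation produces the exponent of $N$. Sources with nearly the same third and fourth power sums can then be compared, in the spirit of Lindeberg's method. Dunkl operators have been used in a different way for edge limits in \cite{GXZ}.

Section \ref{s2} treats complex powers, and Section \ref{s3} singularities on the real axis. The appendices contain facts from Dunkl theory and two auxiliary lemmas.

\section{Transition for complex powers}\label{s2}

We treat the Gaussian case (G) and the Laguerre case (L) together. The number of particles is now called $M$, while $N$ is the large parameter. One may take $M=N$ in the statements. Put $\alpha=2/\beta$ and
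\begin{align*}
\text{(G)}\quad&I=\{1,\dots,M\},\quad \iota=1,\quad \nu=0,\\
&X_k=\sqrt\alpha\,\lambda_k,\quad F_k=\sqrt\alpha\,f_k;\\
\text{(L)}\quad&I=\{\pm1,\dots,\pm M\},\quad \iota=2,\quad \nu=\alpha(2a-1)-1,\\
&X_{\pm k}=\pm\sqrt{2\alpha\lambda_k},\quad F_{\pm k}=\pm\sqrt{2\alpha f_k}.
\end{align*}
Sums over $k$ run over $I$ unless stated otherwise. Choose a scale $\rho>0$ and a centre $v\in\R$, with $v=0$ in case (L), and set
\begin{equation}\label{scale}
\phi_k=\frac{F_k-v}{\rho},\qquad u=\frac{\rho^2}t,\qquad x_k=\frac{\rho\,(X_k-v)}t .
\end{equation}
The law of $x$ depends only on $(u,\phi)$. Fix $m\ge0$, call $\sigma=(\phi_1,\dots,\phi_m)$ the near part of the source, and put
\[
\eps_k=1/\phi_k\quad(|k|>m),\qquad p_j=\sum_{|k|>m}\eps_k^j,\qquad \tau=u-p_2 .
\]
In case (L) the odd power sums vanish.

Fix $\kappa\ge0$, $\delta\in(0,1/4]$ and $A\ge1$. We call the data \emph{admissible} if
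\begin{equation}\label{adm}
M\le AN,\qquad |\tau|,\,|\sigma_l|\le A,\qquad \max_k|\eps_k|,\ |p_3|,\ |p_4-\kappa|\le AN^{-\delta},
\end{equation}
and if in addition $\tau\ge1/A$ when $\kappa=0$. We always take $N$ large. Constants $c,C>0$ may depend on $\beta,a,m,\kappa,\delta,A$ and on the compact sets in question, but not on $N$ or the source. Admissible data satisfy $c\le u\le C\sqrt N$ and
\[
d(\eps):=|p_3|+|p_4-\kappa|+|p_5|+p_6\le CN^{-\delta}.
\]

For $\pm\Im y>0$ write $z=y-p_1$ and define, with principal logarithms,
\begin{equation}\label{ell}
\ell(y)=\sum_k\log\frac{z-x_k}u-\frac{z^2}{2u}-\sum_{|k|>m}\log(-\phi_k\pm i0).
\end{equation}
Thus $e^{\ell}$ is the characteristic polynomial times an explicit non-random factor. For $\gamma\in\C^n$ and $y\in(\C\setminus\R)^n$ let
\[
\Phi=\exp\sum_{j=1}^n\gamma_j\ell(y_j),\qquad \Gamma=\sum_{j=1}^n\gamma_j,\qquad \Z=u^{-\chi(\Gamma)}\,\E\Phi,
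\]
where
\begin{equation}\label{chi}
\chi(\Gamma)=\frac{\iota\alpha\Gamma^2+(\nu+1-\alpha)\Gamma}2=
\begin{cases}\frac1\beta\Gamma(\Gamma-1)+\frac12\Gamma&\text{(G)},\\[2pt] \frac2\beta\Gamma(\Gamma+a-1)&\text{(L)}.\end{cases}
\end{equation}
We call $(\gamma,y)$ \emph{self-conjugate} if the list of pairs $(\gamma_j,y_j)$ is invariant under complex conjugation. In that case $\Phi>0$. For any $(\gamma,y)$, the modulus $|\Phi|$ is the observable of the self-conjugate list $(\gamma_j/2,y_j),(\bar\gamma_j/2,\bar y_j)$.

\begin{theorem}\label{main}
Let $\beta>0$, and let $a\ge1/2$ in case {\rm(L)}. There is a function $\PP_\kappa(\gamma;y;\tau,\sigma)$, holomorphic in $(\gamma,y)\in\C^n\times(\C\setminus\R)^n$, such that for admissible data and large $N$
\begin{equation}\label{BE}
\big|\Z-\PP_\kappa(\gamma;y;\tau,\sigma)\big|\le C\big(|p_3|+|p_4-\kappa|+|p_5|+p_6\big),
\end{equation}
uniformly for $(\gamma,y)$ in compact sets. It is positive for self-conjugate $(\gamma,y)$, and is given as follows.
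\begin{enumerate}
\item[(i)] In the critical regime $\kappa>0$, it is the limit of $\Z$ along the lists $\eps=\eps^{(N)}$ consisting of $N$ copies of each of $\pm(\kappa/2N)^{1/4}$.
\item[(ii)] In the supercritical regime $\kappa=0$, it is the value of $\Z$ for the $m$-particle ensemble with $\phi=\sigma$ and $u=\tau$.
\end{enumerate}
\end{theorem}

When $\kappa>0$ and $\Re\Gamma\ne0$, the second moment of $|\Phi|/\E|\Phi|$ grows like a power of $u$. We therefore need estimates under the law weighted by $|\Phi|$. For a positive weight $\Theta$ we write $\E_\Theta[\,\cdot\,]=\E[\Theta\,\cdot\,]/\E\Theta$. From now on $\E$ refers to the non-symmetric density \eqref{dens} on $\R^M$, with $x_{-k}=-x_k$. It gives the same averages for functions of the unordered list $(x_k)_{k\in I}$, which we call invariant.

Put
\[
r_z(\xi)=\frac1{z-\xi},\qquad G(z)=\sum_kr_z(x_k),\qquad H(z)=G(z)-\frac zu=\ell'(y).
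\]
For a word $w=(z_1,\dots,z_q)$ let $r_w,G_w,H_w$ be $(-1)^{q-1}$ times the divided differences of $r_z,G,H$ at $z_1,\dots,z_q$. Then $r_w=r_{z_1}\cdots r_{z_q}$, $G_w=\sum_kr_w(x_k)$, and
\begin{equation}\label{HG}
H_w-G_w=-z_1/u,\quad 1/u,\quad 0\qquad\text{for } q=1,\quad q=2,\quad q\ge3 .
\end{equation}
All letters will have $z+p_1$ in a fixed compact subset of $\C\setminus\R$. Set
\[
z_*=i-p_1,\qquad Y=(1+|H(z_*)|^2)^{1/2}.
\]
Since $-H$ maps the upper half-plane to itself, the Schwarz--Pick lemma and Cauchy's formula give $|H_w|\le CY$. Also $|r_w|\le C$ on $\R$.

Consider formal finite sums $h$ of terms $\Psi r_w$, where the coefficient $\Psi$ is $\Phi$ times a smooth function of finitely many $H_{w'}$. The chain rule gives $\partial_{x_k}\Psi=(\partial\Psi)(x_k)$, where $\partial\Psi$ is again such a sum and does not depend on $k$. In case (G) it is computed from
\[
\partial\Phi=-\Phi\sum_j\gamma_jr_{z_j},\qquad \partial H_w=r_w'.
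\]
In case (L) each function $g(\xi)$ on the right is replaced by $g(\xi)-g(-\xi)$, and we use $r_z(-\xi)=-r_{-z}(\xi)$. Define linear maps by
\begin{gather}
\langle\Psi r_w\rangle_k=-u\,\E[\Psi\,r_w(x_k)],\qquad \pi(\Psi r_w)=\mathbf 1_{q=1}\Psi,\notag\\
\T(\Psi r_w)=-\Psi\sum_{i=1}^qH_{z_1\dots z_i}\,r_{z_i\dots z_q}-\alpha(\partial\Psi)\,r_w-\Psi\,\tilde r_w .\label{T}
\end{gather}
Here $\tilde r_w$ is $(-1)^{q-1}$ times the divided difference of $(\alpha-1)r_z^2-\nu r_zr_{-z}$. It is a linear combination of words of length $q+1$. Only the term $i=q$ in \eqref{T} has length one, so
\begin{equation}\label{piT}
\pi\T(\Psi r_w)=-\Psi H_w .
\end{equation}

\begin{lemma}\label{rec}
For every $k\in I$,
\begin{equation}\label{rec1}
\phi_k\langle h\rangle_k=\E[\pi h]+\langle\T h\rangle_k .
\end{equation}
Consequently, for $|k|>m$ and $K\ge1$,
\begin{equation}\label{rec2}
\langle h\rangle_k=\sum_{j=1}^K\eps_k^j\,\E[\pi\T^{j-1}h]+\eps_k^K\langle\T^Kh\rangle_k .
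\end{equation}
\end{lemma}

\begin{proof}
Apply the first identity in \eqref{ibp} to $\Psi r_z(x_k)$. By \eqref{Dr} and $\xi r_z(\xi)=zr_z(\xi)-1$,
\[
\phi_k\E[\Psi r_z]=-\frac{\E\Psi}u-\E\Big[\Big(H(z)\Psi+\alpha\,\partial\Psi+\big((\alpha-1)r_z-\nu r_{-z}\big)\Psi\Big)r_z\Big],
\]
with all rational functions evaluated at $x_k$. Multiplying by $-u$ gives \eqref{rec1} for words of length one. For longer words take divided differences in $z$ with $\Psi$ fixed, and use the Leibniz rule. Iteration gives \eqref{rec2}.
\end{proof}

Summing over $k$ produces a loop equation. We use it to bound moments, following an idea used for invariant ensembles in \cite{BMP,BoH}.

\begin{lemma}\label{tail}
For admissible data, $\E_{|\Phi|}\exp(Y^{3/2})\le C$.
\end{lemma}

\begin{proof}
Let $\Theta=|\Phi|\exp(Y^{3/2})$. Take $W$ from Lemma \ref{apriori}, for a compact set containing the $y_j$ and a neighbourhood of $i$. Then $Y\le C(1+W)$ and $e^{-CW}\le\Theta\le e^{C(1+W)^{3/2}}$. By that lemma $\E\Theta\ge e^{-C\log^5N}$, while the event $W>\log^{13}N$ contributes at most $e^{-c\log^{20}N}$ to $\E[\Theta Y^q]$. Hence for each fixed $q$
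\begin{equation}\label{crude}
\E_\Theta Y^q\le C\log^{13q}N .
\end{equation}

Say that a coefficient has order $e$ if it is $\Theta$ times a linear combination, with bounded constants, of products $Y^{e'}H_{w_1}\cdots H_{w_q}$ with $e'+q\le e$. Such a coefficient is $O(\Theta Y^e)$. Write $H=H(z_*)$, so that $\bar H=H(\bar z_*)$. Since $\partial Y=(\bar H\partial H+H\partial\bar H)/2Y$, the map $\partial$ raises the order by at most $1/2$. The first sum in \eqref{T} raises it by one, and acts on $\Psi r_{z_*}$ as multiplication by $-H$.

Let $b=\iota m+3$ if $\kappa>0$, and $b=\iota m+1$ if $\kappa=0$. Put
\[
h=\prod_{l\in I,\,|l|\le m}(\T-\phi_l)\ \big(\Theta\bar H^b\,r_{z_*}\big).
\]
Its coefficients have order $b+\iota m\le2b-1$, and
\begin{equation}\label{top}
\pi\T^jh=\Theta\bar H^b(-H)^{\iota m+j}+O\big(\Theta Y^{b+\iota m+j-1/2}\big).
\end{equation}

We compute $\sum_k\langle h\rangle_k$ in two ways. First, $\sum_k\langle\Psi r_w\rangle_k=-u\E[\Psi G_w]$. By \eqref{HG}, \eqref{piT} and $z_1=-p_1+O(1)$,
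\[
\sum_k\langle h\rangle_k=u\,\E[\pi\T h]+p_1\E[\pi h]+O\big(\E[\Theta Y^{2b-1}]\big).
\]
Second, for $|l|\le m$ write $h=(\T-\phi_l)h_l$. Then \eqref{rec1} gives $\langle h\rangle_l=-\E[\pi h_l]=O(\E[\Theta Y^{2b-1}])$. For the other indices use \eqref{rec2}, with $K$ so large that $u\sum_k|\eps_k|^K\le N^{-\delta}$. The numbers $p_3$, $p_4-\kappa$ and $p_j$ for $j\ge5$ are $O(N^{-\delta})$. So by \eqref{crude} these indices contribute
\[
p_1\E[\pi h]+p_2\E[\pi\T h]+\kappa\,\E[\pi\T^3h]+o(\E\Theta).
\]
Equating the two expressions gives
\[
\tau\,\E[\pi\T h]-\kappa\,\E[\pi\T^3h]=O\big(\E[\Theta Y^{2b-1}]\big).
\]
In both regimes \eqref{top} now yields $\E_\Theta Y^{2b}\le C\,\E_\Theta Y^{2b-1/2}$. By H\"older's inequality $\E_\Theta Y^{2b}\le C$. By Jensen's inequality $\E|\Phi|/\E\Theta=\E_\Theta\exp(-Y^{3/2})\ge c$.
\end{proof}

Define $Q_j$ by $\Phi Q_j=\iota^{-1}\pi\T^j(\partial\Phi)$. It is a polynomial in the $H_w$, whose coefficients depend only on $\gamma,\alpha,\nu$.

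\begin{lemma}\label{var}
Let the $\eps_k\ne0$ move smoothly through admissible data, with $\tau,\sigma,\gamma,y$ fixed. For each fixed $K\ge4$,
\[
u^{\chi(\Gamma)}\dot\Z=\sum_{j=3}^{K-1}\frac{\dot p_j}j\,\E[\Phi Q_j]+O\Big(u\sum_k|\eps_k|^{K-2}|\dot\eps_k|\ \E|\Phi|\Big).
\]
\end{lemma}

\begin{proof}
The average $\E\Phi$ varies through $\phi$, through $z_j=y_j-p_1$, and through $u=\tau+p_2$.

Let $h=-\partial\Phi$, so that $\pi h=\iota\Gamma\Phi$. By \eqref{ell} and the second identity in \eqref{ibp}, the variation through $\phi$ is
\[
\frac1\iota\sum_{|k|>m}\dot\phi_k\big(\langle h\rangle_k-\eps_k\E[\pi h]\big),\qquad \dot\phi_k=-\dot\eps_k/\eps_k^2 .
\]
By \eqref{rec2} and Lemma \ref{tail}, this is $\sum_{j=1}^{K-1}j^{-1}\dot p_j\E[\Phi Q_j]$ plus the stated error. It remains to cancel the terms $j=1,2$.

In case (L), $p_1=0$. In case (G), \eqref{piT} gives $Q_1=\sum_j\gamma_jH(z_j)$, so the variation through the $z_j$ cancels the term $j=1$.

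From \eqref{T} and \eqref{piT},
\begin{align*}
Q_2={}&-\sum_j\gamma_j\big(H(z_j)^2+(\alpha-1)H_{z_j,z_j}-\nu H_{z_j,-z_j}\big)\\
&+\alpha\sum_{i,j}\gamma_i\gamma_j\big(H_{z_i,z_j}+(\iota-1)H_{z_i,-z_j}\big).
\end{align*}
In case (L) we have used that $H$ is odd. We compute $\partial_u\E\Phi$ from \eqref{du}. By \eqref{AL}, $2\mathcal A\Phi/\Phi$ is $Q_2$ with every $H$ replaced by $G$. Moreover
\[
\sum_{k=1}^Mx_k\partial_{x_k}\Phi=\Phi\sum_j\gamma_j\big(|I|-z_jG(z_j)\big),\qquad
\partial_u\Phi=\Phi\sum_j\gamma_j\Big(\frac{z_j^2}{2u^2}-\frac{|I|}u\Big).
\]
These two terms complete $G(z_j)^2$ to $H(z_j)^2$. For words of length two, $G_w=H_w-1/u$. Hence
\[
\partial_u\E\Phi=-\frac12\E[\Phi Q_2]+\frac{\iota\alpha\Gamma^2+(\nu+1-\alpha)\Gamma}{2u}\,\E\Phi .
\]
As $\dot u=\dot p_2$, the first term cancels the term $j=2$. By \eqref{chi}, the second is cancelled by the derivative of $u^{-\chi(\Gamma)}$.
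\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Join two admissible lists $\eps,\eps'$, with the same $\tau,\sigma$, by
\begin{equation}\label{path}
\eps(\theta)=(1-\theta)^{1/4}\eps\ \cup\ \theta^{1/4}\eps',\qquad 0<\theta<1 .
\end{equation}
These lists are admissible with $2A$ in place of $A$. By Lemma \ref{dec}, $\Z(\eps(\theta))$ tends to $\Z(\eps)$ and $\Z(\eps')$ at the two ends.

Put $D=d(\eps)+d(\eps')$. Since $p_j(\theta)=(1-\theta)^{j/4}p_j+\theta^{j/4}p_j'$, we have $\int_0^1|\dot p_j|\,d\theta\le D$ for all $j\ge3$. For $K\ge7$,
\begin{equation}\label{rem}
\int_0^1u\sum_k|\eps_k|^{K-2}|\dot\eps_k|\,d\theta\le CN^{1/2-(K-7)\delta}D .
\end{equation}

When $\kappa=0$ let $\eps^{(N)}$ be the empty list. In both regimes $d(\eps^{(N)})=\kappa^{3/2}(2N)^{-1/2}$. After enlarging $A$, the lists $\eps^{(N')}$ with $N/2\le N'\le2N$ are admissible at size $N$. We shall compare along the chain
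\begin{equation}\label{chain}
\eps,\quad \eps^{(N)},\quad \eps^{(\lceil N/2\rceil)},\quad \eps^{(\lceil N/4\rceil)},\ \dots,
\end{equation}
stopped at a large but bounded size. At that size $\Z$ is continuous in the parameters.

\textbf{Self-conjugate case.} Here $\Phi>0$, and $|\E[\Phi Q_j]|\le C\E\Phi$ by Lemma \ref{tail}. Lemma \ref{var} and \eqref{rem} give $|\log\Z(\eps)-\log\Z(\eps')|\le CD$. Summing along \eqref{chain} gives $c\le\Z\le C$. Applied to $|\Phi|$, this says that for any $(\gamma,y)$
\begin{equation}\label{size}
c\,u^{\chi(\Re\Gamma)}\le\E|\Phi|\le C\,u^{\chi(\Re\Gamma)} .
\end{equation}

\textbf{General case.} If $\Im\Gamma\ne0$, taking absolute values loses a power of $u$. We recover it by induction. Fix $R>0$. For $\mu\ge0$ let $B(\mu)$ be the statement that $|\Z|\le CN^\mu$ for all $n$, all $A$, and all compact sets of $(\gamma,y)$ on which $|\Im\Gamma|\le R$. By \eqref{size}, $|u^{-\chi(\Gamma)}|\,\E|\Phi|\le CN^{\mu_0}$ with $\mu_0=\iota\alpha R^2/4$. So $B(\mu_0)$ holds.

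Assume $B(\mu)$. By Cauchy's formula, each $H_w$ is an integral of $\ell(y')-\ell(i)$ against a bounded kernel, over a fixed contour in $\C\setminus\R$. Also
\[
\ell(y')-\ell(i)=\frac1{2\pi i}\oint_{|\gamma'|=1}e^{\gamma'\ell(y')-\gamma'\ell(i)}\,\frac{d\gamma'}{\gamma'^2}.
\]
Thus $\Phi Q_j$ is a superposition, of bounded total mass, of observables with more points but the same $\Gamma$. Hence $|u^{-\chi(\Gamma)}\E[\Phi Q_j]|\le CN^\mu$. Choose $K$ with $(K-7)\delta\ge\mu_0+1/2$. Lemma \ref{var} and \eqref{rem} give
\begin{equation}\label{comp}
|\Z(\eps)-\Z(\eps')|\le CN^\mu D\le CN^{\mu-\delta}.
\end{equation}
Summing along \eqref{chain} proves $B(\max(\mu-\delta/2,0))$. After finitely many steps we have $B(0)$, and so \eqref{comp} with $\mu=0$.

\textbf{Passage to the limit.} By \eqref{comp}, $\Z(\eps^{(N)})$ converges locally uniformly to a holomorphic function $\PP_\kappa$, with error at most $Cd(\eps^{(N)})$. One more use of \eqref{comp} gives $|\Z(\eps)-\PP_\kappa|\le C(d(\eps)+d(\eps^{(N)}))$. If $\kappa=0$ the last term vanishes. If $\kappa>0$ it is at most $Cp_6$, because $p_4\le(2AN)^{1/3}p_6^{2/3}$. This proves \eqref{BE}. Positivity follows from \eqref{size}.
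\end{proof}

\begin{remark}[Sources covered]
In case (G), let the $F_k$ be bounded. Suppose that $\sum_k(F_k-v)^{-3}$ has a zero $v$ which stays a fixed distance from all of them. Take $\rho^{-4}=\sum_k(F_k-v)^{-4}$. Then $p_3=0$, $p_4=1$ and $\eps_k=O(N^{-1/4})$. For bounded $\tau$ the error in \eqref{BE} is $O(N^{-1/4})$, and it is $O(N^{-1/2})$ if the source is symmetric about $v$. In case (L), every source in a fixed compact subset of $(0,\infty)$ is covered in the same way, with error $O(N^{-1/2})$. No limiting source distribution is needed. The choice $\rho\asymp N^{-1/2}$ gives $\kappa=0$, which is the supercritical scaling of \cite{FL}.
\end{remark}

\begin{remark}[The sources of \cite{FL}]\label{FLsource}
Take $M=N$ and
\begin{equation}\label{two}
t=\frac1{N+\tau\sqrt N},\qquad
\begin{cases}f_k=\pm\sqrt{\beta/2},\ \text{each sign $N/2$ times}&\text{(G)},\\ f_k=\beta/2&\text{(L)}.\end{cases}
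\end{equation}
With $v=0$ and $\rho=N^{-1/4}$ we get $u=\sqrt N+\tau$ and $p_2=\sqrt N$. Also $p_4=1$ in case (G) and $p_4=1/2$ in case (L). Finitely many further entries, near or far, preserve admissibility. When all $\gamma_j=1$, comparison with \cite[Theorems 2.1(ii) and 3.1(ii)]{FL} identifies the limits with the integrals defined there:
\[
\PP_1=(-1)^{mn}P^{(\beta/2)}_{n,m}(\tau;y;\sigma)\ \ \text{(G)},\qquad
\PP_{1/2}=(-2)^{mn}B^{(2a/\beta,\beta/2)}_{n,m}\big(\tau;\tfrac{y^2}2;\tfrac{\sigma^2}2\big)\ \ \text{(L)}.
\]
For \eqref{two} the rate $N^{-1/2}$ in \eqref{BE} is sharp. Indeed, for $n=\gamma_1=1$ in case (G), the duality of \cite{Des} gives
\[
\Z=\frac1{\sqrt{2\pi}}\int_\R e^{-isy-us^2/2}\Big(1+\frac{s^2}{\sqrt N}\Big)^{N/2}ds .
\]
Hence $\sqrt N(\Z-\PP_1)$ tends to the Fourier transform of $\frac16s^6e^{-\tau s^2/2-s^4/4}$, which is not identically zero. In case (L) the dual integrand contains $e^{-us}(1+s/\sqrt N)^N$, and one gets a Hankel transform of $\frac13s^3e^{-\tau s-s^2/2}$ instead.
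\end{remark}

\section{Transition for Fisher--Hartwig singularities}\label{s3}

We now also allow points $y_j=s\pm i0$ with $s\in\R$. Equal exponents at $s+i0$ and $s-i0$ give a power of the modulus of the characteristic polynomial. Opposite exponents give the exponential of an eigenvalue counting function. Let
\[
\Gamma_s=\sum_{j:\,y_j=s\pm i0}\Re\gamma_j,\qquad e_s=\Gamma_s\ \ \text{(G)},\qquad e_s=\Gamma_s+\Gamma_{-s}\ \ \text{(L)} .
\]
We assume
\begin{equation}\label{range}
e_s>-1\ \text{ for all } s,\quad\text{replaced at $s=0$ in case (L) by } e_0>-2a .
\end{equation}
If this fails then $\E|\Phi|=\infty$, as one sees by letting a single particle approach the singularity. Let $y^\eta_j=y_j\pm i\eta$ be the point moved a distance $\eta$ away from the real axis.

\begin{theorem}\label{FH}
Let $\beta>0$, and let $a\ge1/2$ in case {\rm(L)}. Fix points $y_1,\dots,y_n$, each non-real or of the form $s\pm i0$. Suppose that $\gamma\in\C^n$ satisfies \eqref{range} and that $\Gamma$ is real. Then
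\[
\PP_\kappa(\gamma;y;\tau,\sigma):=\lim_{\eta\downarrow0}\PP_\kappa(\gamma;y^\eta;\tau,\sigma)
\]
exists, and as $N\to\infty$
\[
\E\Phi=u^{\chi(\Gamma)}\big(\PP_\kappa(\gamma;y;\tau,\sigma)+o(1)\big),
\]
uniformly over admissible data and compact sets of such $\gamma$. The limit is positive for self-conjugate $(\gamma,y)$.
\end{theorem}

For negative exponents we must control clusters of particles near a singularity. The only property of the Dunkl kernel needed for this is that it is log-convex, whatever the source.

Write $\Phi_\eta$ for the observable at $y^\eta$, and $\E_1=\E_{|\Phi_1|}$. In the next two proofs we write $x_k$ for $x_k+p_1$. Let $J=[-R,R]$ and $J'=[-R-1,R+1]$, where $R=2+\max_j|\Re y_j|$. Put $\varpi(x)=1$ in case (G) and $\varpi(x)=|x|^{2a-1}$ in case (L). For $\psi\ge0$ supported in $J$, let $\|\psi\|=\int\psi\varpi$.

\begin{lemma}\label{corr}
For admissible data, $\E_1\prod_{k=1}^M(1+\psi(x_k))$ is bounded by a constant depending on $\psi$ only through an upper bound for $\|\psi\|$. Moreover $\E_1\sum_{k=1}^M\psi(x_k)\le C\|\psi\|$.
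\end{lemma}

\begin{proof}
Let $\mathcal N=1+\sum_j(1+\operatorname{dist}(x_j,J')^2)^{-1}$. Then $\mathcal N\le CY$, and $\mathcal N$ does not change when particles move inside $J'$.

Let $\varrho$ be the density of $\E_1$. As a function of one coordinate $x_k=x\in J'$, it has by \eqref{dens} and \eqref{pos} the form $\varpi(x)q(x)$, where
\[
q(x)=e^{V(x)+O(1)}\prod_{j\ne\pm k}|x-x_j|^\beta,\qquad V\text{ convex}.
\]
Take $x\in J$ with $q(x)\ne0$, and put $d_j=x-x_j$. For $0\le s\le1$, convexity gives
\[
q(x+s)\,q(x-s)\ge c\,q(x)^2\prod_{j\ne\pm k}\big|1-s^2/d_j^2\big|^\beta .
\]
Let $s\le s_0=(4\mathcal N)^{-1/2}$. Since $\sum_{|d_j|\ge1}d_j^{-2}\le2\mathcal N$, the product of $1-s^2/d_j^2$ over $|d_j|\ge1$ is at least $1/2$. The product over $|d_j|<1$ is a polynomial $P(s)$ of degree at most $2\mathcal N$, with $P(0)=1$. Markov's inequality for polynomials gives
\[
\max_{[0,s_0]}|P'|\le\frac{8\mathcal N^2}{s_0}\max_{[0,s_0]}|P| .
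\]
So $|P|\ge1/2$ on a subinterval of $[0,s_0]$ of length $c\mathcal N^{-5/2}$. In case (L) we also have $\varpi(x\pm s)\ge\big||x|-s\big|^{2a-1}$. The inequality of arithmetic and geometric means, applied to the points $x\pm s$, now gives $\int_{J'}\varpi q\ge c\,\mathcal N^{-C}q(x)$. That is,
\[
\varrho\le B\,\varpi(x_k)\int_{J'}\varrho\,dx_k\qquad\text{for }x_k\in J,\qquad B=C\mathcal N^C .
\]

Apply this successively to the coordinates in a set $S\subset\{1,\dots,M\}$. As $B$ is unchanged at each step,
\[
\E_1\prod_{k\in S}\psi(x_k)\le\E_1\prod_{k\in S}\big(B\|\psi\|\,\mathbf 1_{J'}(x_k)\big).
\]
The sum of the right side over all $S$ is at most $\E_1(1+CY^C\|\psi\|)^{CY}$. The sum over singletons is at most $C\|\psi\|\,\E_1Y^C$. Both claims follow from Lemma \ref{tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{FH}]
At most $CY$ particles lie in $J$. Comparing with the value at $\eta=1$, we find
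\begin{equation}\label{split}
\Big|\ell'(y_j^\eta)-\sum_{k:\,x_k\in J}\frac1{y_j^\eta-x_k}\Big|\le CY,\qquad0<\eta\le1 .
\end{equation}
Integrating from $\eta$ to $1$ gives, for $0\le\eta\le1$,
\[
\Big|\frac{\Phi_\eta}{\Phi_1}\Big|\le e^{CY}\prod_{k=1}^M\big(1+\psi(x_k)\big),\qquad \psi(x)=\mathbf 1_J(x)\prod_s|x-s|^{\min(e_s,0)} .
\]
By \eqref{range}, $\|(1+\psi)^{q}-1\|\le C$ for some $q>1$. Lemmas \ref{tail} and \ref{corr}, with H\"older's inequality, give
\begin{equation}\label{UI}
\E_1|\Phi_\eta/\Phi_1|^{q'}\le C,\qquad q'=(1+q)/2 .
\end{equation}

Write $\log\Phi_\eta=\sum_j\gamma_j\ell(y_j^\eta)$. Integrate \eqref{split} from $0$ to $\eta$ and use the second bound of Lemma \ref{corr}. This gives
\begin{equation}\label{logs}
\E_1|\log\Phi_\eta-\log\Phi_0|\le C\int_0^\eta\log(2/s)\,ds .
\end{equation}
We have
\[
|\Phi_\eta-\Phi_0|\le(|\Phi_\eta|+|\Phi_0|)\min\big(1,|\log\Phi_\eta-\log\Phi_0|\big).
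\]
So \eqref{UI}, \eqref{logs} and H\"older's inequality give $\E|\Phi_\eta-\Phi_0|\le C\eta^c\,\E|\Phi_1|$. Since $\Gamma$ is real, \eqref{size} turns this into
\[
|\Z(y^\eta)-\Z(y)|\le C\eta^c ,
\]
uniformly for large $N$. By Theorem \ref{main}, $\Z(y^\eta)$ converges for each fixed $\eta>0$. Letting $N\to\infty$ and then $\eta\to0$ proves both limits.

In the self-conjugate case, \eqref{logs} with $\eta=1$ and Jensen's inequality give $\E_1[\Phi_0/\Phi_1]\ge c$. Positivity follows from \eqref{size}.
\end{proof}

\begin{corollary}\label{cor}
Take the time and source \eqref{two}, with $\tau\in\R$ fixed. Let $\mathcal D_N=\prod_k|\sqrt{2/\beta}\,\lambda_k|$ in case {\rm(G)}, and $\mathcal D_N=\prod_k(2\lambda_k/\beta)$ in case {\rm(L)} with $a\ge1/2$. For real $\gamma>-1$ in case {\rm(G)}, and $\gamma>-a$ in case {\rm(L)},
\[
\E\,\mathcal D_N^\gamma\sim C(\gamma,\tau)\,N^{\chi(\gamma)/2},\qquad0<C(\gamma,\tau)<\infty,
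\]
locally uniformly in $\gamma$. Consequently
\[
\frac{\log\mathcal D_N-(\frac14-\frac1{2\beta})\log N}{\sqrt{\beta^{-1}\log N}}\quad{\rm(G)},\qquad
\frac{\log\mathcal D_N-\frac{a-1}\beta\log N}{\sqrt{2\beta^{-1}\log N}}\quad{\rm(L)}
\]
converge in law to a standard normal variable.
\end{corollary}

\begin{proof}
With the scaling of Remark \ref{FLsource}, $\log\mathcal D_N=\Re\ell(0+i0)$. Apply Theorem \ref{FH} with exponent $\gamma/2$ at each of $0\pm i0$, and use $u\sim\sqrt N$. The limit is continuous in $\gamma$ and equals $1$ at $\gamma=0$. Taking $\gamma=s/\sqrt{\log N}$ shows that the moment generating functions converge to the Gaussian one.
\end{proof}

\section{Appendices}

\subsection{Dunkl operators and the heat kernel}

The facts on Dunkl theory used here can be found in \cite[Sections 2 and 4]{Ro}. In case (G) take the roots $e_i-e_j$ of $\R^M$, with multiplicity $\beta/2$. In case (L) take the roots $e_i\pm e_j$ with multiplicity $\beta/2$, and $e_i$ with multiplicity $a-1/2\ge0$. Let $D_k$ be $\alpha$ times the Dunkl operator. It acts on a function of $x_k$ alone by
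\[
D_kg(x_k)=\alpha g'(x_k)+\sum_{j\in I,\,j\ne\pm k}\frac{g(x_k)-g(x_j)}{x_k-x_j}+\alpha\big(a-\tfrac12\big)\frac{g(x_k)-g(-x_k)}{x_k},
\]
where the last term is present only in case (L). There we put $D_{-k}=-D_k$, and the formula holds for all $k\in I$. For invariant $\Psi$ we have $D_k(\Psi g)=\alpha(\partial_{x_k}\Psi)g+\Psi D_kg$. Direct substitution gives
\begin{equation}\label{Dr}
D_k\,r_z(x_k)=\big(G(z)+(\alpha-1)r_z(x_k)-\nu r_{-z}(x_k)\big)\,r_z(x_k).
\end{equation}

The operators $D_k$ are antisymmetric for the weight $\Omega(x)=|\Delta_M(x)|^\beta$ in case (G), and $\Omega(x)=|\Delta_M(x^2)|^\beta\prod_{k=1}^M|x_k|^{2a-1}$ in case (L). The Dunkl kernel $\mathcal E(x,\phi/\alpha)$ is symmetric in $x$ and $\phi$, and is an eigenfunction of $D_k$ with eigenvalue $\phi_k$. By R\"osler's positivity theorem,
\begin{equation}\label{pos}
\mathcal E(x,\phi/\alpha)=\int e^{\langle x,\xi\rangle}\,d\mu_\phi(\xi)
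\end{equation}
for a compactly supported probability measure $\mu_\phi$. In particular it is positive and log-convex in $x$. The heat kernel at time $u$, started from $u\phi$, is the probability density
\begin{equation}\label{dens}
c_u\,\exp\Big(-\frac{|x|^2}{2\alpha u}-\frac{u|\phi|^2}{2\alpha}\Big)\,\mathcal E(x,\phi/\alpha)\,\Omega(x),\qquad x\in\R^M,
\end{equation}
with $c_u$ independent of $\phi$. Averaging $\mathcal E$ over the reflection group gives ${}_0\mathcal F_0$ or ${}_0\mathcal F_1$ \cite{BF}. So on invariant functions \eqref{dens} agrees with \eqref{GE} or \eqref{LE} under \eqref{scale}.

Let $g$ and $\Psi$ be smooth, with derivatives of polynomial growth, and let $\Psi$ be invariant. Then
\begin{equation}\label{ibp}
\E[D_kg]=\E[(x_k/u-\phi_k)g],\qquad \partial_{\phi_k}\E\Psi=u\,\E[\partial_{x_k}\Psi].
\end{equation}
The first identity follows from antisymmetry and the eigenfunction property. For the second, apply $D_k$ in the variable $\phi$ to \eqref{dens}. This multiplies the density by $x_k-u\phi_k$, and the first identity then applies.

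On invariant functions the generator of the heat semigroup is $\mathcal A=\frac12\sum_{k=1}^MD_k\partial_{x_k}$. The vector $x/u$ has the law of the process at time $1/u$ started from $\phi$. Hence, for $\Psi$ not depending on $u$,
\begin{equation}\label{du}
\partial_u\E\Psi=\E\Big[\frac1u\sum_{k=1}^Mx_k\partial_{x_k}\Psi-\mathcal A\Psi\Big].
\end{equation}
For $L(z)=\sum_k\log(z-x_k)$, \eqref{Dr} and the chain rule give
\begin{equation}\label{AL}
\mathcal AL(z)=-\tfrac12\big(G(z)^2+(\alpha-1)G_{z,z}-\nu G_{z,-z}\big),\qquad
\mathcal Ae^\Psi=e^\Psi\Big(\mathcal A\Psi+\frac\alpha2\sum_{k=1}^M(\partial_{x_k}\Psi)^2\Big).
\end{equation}

The diffusion generated by $\mathcal A$ is the unique strong solution in the closed Weyl chamber of
\begin{equation}\label{sde}
dx=\sqrt\alpha\,dB+\sum_{\xi>0}\frac{c_\xi\,\xi}{\langle\xi,x\rangle}\,dt ,
\end{equation}
from any starting point in that chamber \cite{CL,Dem}. The sum is over the positive roots, and $c_\xi$ is $\alpha$ times the multiplicity. When $a=1/2$ we omit the roots $e_i$ and use the chamber of type $D$.

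\subsection{A preliminary concentration estimate}

The proof below uses the method of characteristics, as in \cite{HL}.

\begin{lemma}\label{apriori}
Let $W$ be the supremum of $|\ell|$ on a compact subset of $\C\setminus\R$. For admissible data,
\[
\mathbb P(W>s)\le\exp(-cs^2/\log^6N),\qquad s\ge\log^5N .
\]
\end{lemma}

\begin{proof}
By conjugation we may work in the upper half-plane $\C_+$.

\textbf{Deterministic approximation.} Let $g(\omega)=\sum_k(\omega-\phi_k)^{-1}$. For $z\in\C_+$ the equation $z=u\omega+g(\omega)$ has a unique solution $\omega(z)\in\C_+$. It is holomorphic, and $G_*=g(\omega)/u$ is the Stieltjes transform of a finite positive measure \cite{Bi}. The function
\[
L_*=\sum_k\log(u\omega-u\phi_k)+\frac{g(\omega)^2}{2u}
\]
satisfies $L_*'=G_*$. Replacing $L$ by $L_*$ in \eqref{ell} gives
\[
\ell_*(y)=\sum_{|l|\le m}\log(\omega-\phi_l)+\sum_{|k|>m}\Big(\log(1-\eps_k\omega)+\eps_k\omega+\frac{\eps_k^2\omega^2}2\Big)+\frac{\tau\omega^2}2-\omega y,
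\]
and $\ell_*'=-\omega$. For bounded $\omega$,
\[
y=\tau\omega-\kappa\omega^3+\sum_{|l|\le m}\frac1{\omega-\phi_l}+O(N^{-\delta}).
\]
So for a large fixed $R$, the value $\omega=iR$ is taken at a point $y$ in a fixed compact subset of $\C_+$, and there $\ell_*=O(1)$. By the Schwarz--Pick lemma, $\omega$ is bounded for $y$ in compact sets. Hence so is $\ell_*$, and it suffices to bound $L-L_*$.

Put $\zeta=i\eta-p_1$. The quantity $\eta|\Im G_*(\zeta)|$ is continuous in $\eta$, and at $\eta=1$ it is at most $\Im\omega\le C$. Given $q\ge\log^3N$, we can thus choose $\eta\in[1,N^2]$ such that either this quantity equals $q$, or $\eta=N^2$ and it is less than $q$. We claim that
\begin{equation}\label{claim}
\eta\,|G(\zeta)-G_*(\zeta)|+|L(\zeta)-L_*(\zeta)|\le Cq
\end{equation}
outside an event of probability $C\log N\,\exp(-cq^2/\log^4N)$.

\textbf{Characteristics.} Run \eqref{sde} from $u\phi$ for $0\le t\le u$. Let $G_t,L_t$ refer to the configuration at time $t$, and put
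\begin{gather*}
g_*=G_*(\zeta),\qquad b=|\Im g_*|,\qquad z_t=\zeta-(u-t)g_*,\qquad \eta_t=\Im z_t=\eta+(u-t)b,\\
U_t=G_t(z_t)-g_*,\qquad S_t=\sum_k|z_t-x_k(t)|^{-2}=|\Im G_t(z_t)|/\eta_t .
\end{gather*}
Since $z_0=u\omega(\zeta)$, we have $U_0=0$ and $L_0(z_0)+ug_*^2/2=L_*(\zeta)$. It\^o's formula and \eqref{AL} give
\begin{align*}
d\,L_t(z_t)&=d\mathcal M_t+\tfrac12(g_*^2-U_t^2)\,dt+O(S_t)\,dt,&d\langle\mathcal M\rangle_t&\le CS_t\,dt,\\
dU_t&=d\mathcal M'_t-U_t\,G_t'(z_t)\,dt+O(S_t/\eta_t)\,dt,&d\langle\mathcal M'\rangle_t&\le CS_t\eta_t^{-2}dt .
\end{align*}
Here $\mathcal M,\mathcal M'$ are continuous martingales, the bracket bounds apply to their real and imaginary parts, and $|G_t'(z_t)|\le S_t$.

If $\eta=N^2$, then $|U_t|\le C/N$ and $S_t\le CN^{-3}$. The total drifts and brackets of $L_t(z_t)-tg_*^2/2$ and of $\eta U_t$ are then $O(1)$. The claim follows from the exponential martingale inequality.

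Otherwise $b\eta=q$. Since $b\le CN$, we can choose $\Lambda=C\log N$ with $\Lambda\ge1+\log(\eta_0/\eta)$. Stop the process when $|U_t|$ first reaches $q/(\Lambda\eta_t)$. Until then $S_t\le(b+|U_t|)/\eta_t\le2b/\eta_t$, and so
\[
\int_s^tS\le\log\frac{\eta_s}{\eta_t}+1\le\Lambda,\qquad \int_0^t\frac{S_s}{\eta_s}\,ds\le\frac C{\eta_t},\qquad\langle\mathcal M'\rangle_t\le\frac C{\eta_t^2}.
\]
Let $V_t=U_t+\int_0^tU_sG_s'(z_s)\,ds=\mathcal M'_t+O(1/\eta_t)$. Split $[0,u]$ into at most $\Lambda$ intervals on which $\eta_t$ varies by a factor at most $e$, and apply the exponential martingale inequality up to the end of each. Outside an event of probability $C\Lambda e^{-cq^2/\Lambda^4}$, we get $|V_t|\le q/(10\Lambda^2\eta_t)$ up to the stopping time. Gr\"onwall's inequality then gives
\[
|U_t|\le|V_t|+\int_0^tS_s|V_s|\,\frac{e\,\eta_s}{\eta_t}\,ds\le\frac{q\,(1+e\Lambda)}{10\Lambda^2\eta_t}<\frac q{\Lambda\eta_t}.
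\]
So the process is not stopped, and $\eta|U_u|\le q$. Furthermore $\int_0^u|U_t|^2dt\le q$ and $\langle\mathcal M\rangle_u\le C\Lambda$. Thus $|\mathcal M_u|\le q$ outside a further event of probability $Ce^{-cq^2/\Lambda}$. This proves \eqref{claim}.

\textbf{Descent to bounded height.} Let $z+p_1$ lie in the given compact set. For $x\in\R$ put $\xi=(z-\zeta)/(\zeta-x)$. Then $|\xi|\le C\eta/|\zeta-x|\le C$ and $|1+\xi|\ge c/\eta$. Hence $|\log(1+\xi)-\xi|\le C|\xi|^2\log N$. Summing over the particles,
\[
|L(z)-L(\zeta)-(z-\zeta)G(\zeta)|\le C\eta\,|\Im G(\zeta)|\log N .
\]
The same bound holds for $L_*$ and $G_*$. On the event \eqref{claim} we obtain $|L(z)-L_*(z)|\le Cq\log N$, and so $W\le C_1q\log N$. Now take $q=s/(C_1\log N)$.
\end{proof}

\subsection{Removal of distant source points}

\begin{lemma}\label{dec}
For fixed large $N$, along the path \eqref{path} we have $\Z(\eps(\theta))\to\Z(\eps)$ as $\theta\downarrow0$, and $\Z(\eps(\theta))\to\Z(\eps')$ as $\theta\uparrow1$.
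\end{lemma}

\begin{proof}
By symmetry it suffices to let $\theta\downarrow0$. The source points coming from $\eps'$ diverge, while the other source points, $u$ and $p_1$ converge. Arrange $\phi$ in the Weyl chamber, and realise $x$ as $u\,\mathsf x(1/u)$, where $\mathsf x$ solves \eqref{sde} from $\phi$.

For positive roots $\langle\xi,\phi\rangle\ge0$, so $\langle\xi,\mathsf x-\phi\rangle/\langle\xi,\mathsf x\rangle\le1$. By It\^o's formula, the drift of $|\mathsf x-\phi|^2$ is therefore bounded above by a constant independent of $\phi$. Hence $\sup_{t\le T}|\mathsf x(t)-\phi|$ is tight for each $T$, uniformly in $\phi$.

For a diverging index this gives $x_k/(u\phi_k)\to1$ in probability, so its two terms in \eqref{ell} cancel in the limit. The other coordinates solve the smaller system \eqref{sde} with an extra drift, which tends to zero uniformly on $[0,T]$ in probability. Compare them with the solution of the smaller system that has the same noise and the limiting starting point. The drift in \eqref{sde} is minus the gradient of a convex function. So the distance between the two is at most their initial distance plus the integral of the norm of the extra drift.

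It follows that $\Phi$ converges in law to the observable of the smaller system. Lemma \ref{apriori} holds uniformly in $\theta$ and gives uniform integrability.
\end{proof}

\end{document}
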